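# Regret Against Linear Transformations: Beyond Sequential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax $\Phi$-regret of online convex optimization in a Hilbert ball when $\Phi$ is a class of affine maps specified by the decay of their singular values. The average regret after $T$ rounds is
$$T^{-1/2}\exp\Big\{\Big(\frac1\pi+o(1)\Big)\,\omega(T)+O(1)\Big\},$$
where $\omega(T)$ is the supremum over the class of $\sum_{j\le T}s_j/j$ and $s_j$ is the $j$-th singular value. The sequential complexity bound of Rakhlin, Sridharan and Tewari can decay arbitrarily slowly for these classes, yet the true rate is always $T^{-1/2+o(1)}$. For the Schatten $p$-norm with $2<p<\infty$, the rate improves from $T^{-1/p}$ to $T^{-1/2}$. A lower bound shows where the improvement ends: a unitarily invariant norm admits the rate $T^{-1/2}$ if and only if it dominates the Matsaev norm $\sum_j s_j/j$.

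## 1 Introduction

Rakhlin, Sridharan and Tewari [14] showed that sequential complexity controls many performance measures besides external regret. One of their examples [14, Section 5.1.4] is online convex optimization in a Hilbert space, where the learner is compared with the best linear transformation of its own moves. The transformations range over a ball in an unspecified operator norm, and the value of the game is bounded by twice the sequential complexity of that ball.

For the Hilbert–Schmidt norm, this gives the optimal rate $T^{-1/2}$. For weaker norms the bound deteriorates. It is of order $T^{-1/p}$ for the Schatten $p$-norm with $p>2$, and it decays only logarithmically if the singular values do. Sequential complexity is tight for external regret in linear games [14], so one might expect these rates to be tight as well. We show that they are far from tight, and we identify the quantity that governs the value instead.

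The paper makes three contributions.

- **An upper bound.** We bound the value by the movement of the fixed points of a martingale of affine maps, and prove a sharp inequality for that movement. Any uniform decay of the singular values, however slow, gives the rate $T^{-1/2+o(1)}$.
- **A matching lower bound.** We construct an oblivious adversary from a self-similar antisymmetric matrix. It matches the upper bound, including the constant $1/\pi$ in the exponent.
- **A classification of norms.** The rate is $T^{-1/2}$ exactly for the unitarily invariant norms that dominate the Matsaev norm. This includes every Schatten norm with $p<\infty$, where the optimal constant grows exponentially in $p$.

Section 2 defines the game and states the main theorem. Sections 3 and 4 give the upper and lower bounds. Section 5 derives the consequences and compares them with earlier work. The longer proofs are in the appendix.

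## 2 The Setting

Let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$. Let $\mathcal F$ be a nonempty closed convex subset of its unit ball, and let $\mathcal X$ be the set of convex $1$-Lipschitz functions on $\mathcal F$. We use the protocol of [14]. In round $t$ the learner selects a distribution $q_t$ on $\mathcal F$, the adversary selects $x_t\in\mathcal X$, and $f_t$ is drawn from $q_t$. Both moves are then revealed. For a class $\Phi$ of maps from $\mathcal F$ to itself, the value is
$$\mathcal V_T=\inf_{q_1}\sup_{x_1}\mathop{\mathbb E}_{f_1\sim q_1}\cdots\inf_{q_T}\sup_{x_T}\mathop{\mathbb E}_{f_T\sim q_T}\ \sup_{\phi\in\Phi}\frac1T\sum_{t=1}^T\big(x_t(f_t)-x_t(\phi(f_t))\big).$$

Given a nonempty set $\mathcal M$ of compact operators on $\mathcal H$, we take
$$\Phi=\{\phi(f)=Mf+b\ :\ M\in\mathcal M,\ |b|\le1,\ \phi(\mathcal F)\subseteq\mathcal F\}.$$
The offset $b$ is customary [1]. Without it, a learner allowed to play $0$ has no regret. Remark 1 treats purely linear maps.

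Write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$.

**Definition 1.** The set $\mathcal M$ is *uniformly compact* if $\sup_{M\in\mathcal M}s_j(M)$ is finite for every $j$ and tends to $0$. It is *solid* if, together with any $M$, it contains every operator $M'$ with $s_j(M')\le s_j(M)$ for all $j$. Its *Matsaev function* is
$$\omega(T)=\sup_{M\in\mathcal M}\sum_{j=1}^T\frac{s_j(M)}j .$$

**Theorem 1.** *Let $\mathcal F$ be the unit ball of an infinite-dimensional $\mathcal H$, and let $\mathcal M$ be solid and uniformly compact. If $\omega$ is bounded, then $\mathcal V_T=\Theta(T^{-1/2})$. Otherwise,*
$$\mathcal V_T=T^{-1/2}\exp\Big\{\Big(\frac1\pi+o(1)\Big)\omega(T)\Big\}.$$
*The upper bounds hold for every $\mathcal F$ and do not require $\mathcal M$ to be solid.*

Uniform compactness implies $\omega(T)=o(\log T)$, so in both cases $\mathcal V_T=T^{-1/2+o(1)}$.

### 2.1 Examples

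The bound of [14] is $\mathcal V_T\le2\mathfrak R_T$, where $\mathfrak R_T$ is the sequential complexity. The table compares the two quantities on the unit ball, up to constant factors. The entries are justified in Section 5.

| Constraint on $M$ | $\mathfrak R_T$ | $\mathcal V_T$ |
|---|---|---|
| $\sum_js_j^p\le1$, with $2<p<\infty$ | $T^{-1/p}$ | $T^{-1/2}$ |
| $\sum_js_j/j\le1$ | $1/\log T$ | $T^{-1/2}$ |
| $s_j\le R/\log(j+1)$ | $1/\log T$ | $T^{-1/2}(\log T)^{R/\pi+o(1)}$ |
| $s_j\le\log^{-\alpha}(j+1)$, with $0<\alpha<1$ | $\log^{-\alpha}T$ | $T^{-1/2}\exp\big\{\frac{1+o(1)}{\pi(1-\alpha)}\log^{1-\alpha}T\big\}$ |

In the third row, the radius $R$ changes the order of the value, although it does not change the order of the sequential complexity.

### 2.2 Notation

The spectral norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. Inner products of operators are Hilbert–Schmidt inner products. The leading $t\times t$ block of a matrix $N$ is $N_{[t]}$, the all-ones vector is $\mathbf 1$, and the standard basis vectors are $e_t$. Logarithms are natural.

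For a filtration $(\mathcal G_t)$ and a random object $Y$, we write $Y_t=\mathbb E_tY=\mathbb E[Y\mid\mathcal G_t]$. For any process, $\Delta Y_t=Y_t-Y_{t-1}$.

The finite-time bounds treat singular values below and above a threshold $\delta$ separately, through
$$\omega_\delta(T)=\sup_{M\in\mathcal M}\sum_{j=1}^T\frac{\min\{s_j(M),\delta\}}j,\qquad H_\delta^2=1+\sup_{M\in\mathcal M}\sum_j(s_j(M)-\delta)_+^2 .$$

## 3 General Upper Bounds

**Theorem 2.** *For every $\kappa>0$ there are $\delta_0,C>0$ such that, for all $\mathcal H$, $\mathcal F$, $\mathcal M$, $T$ and $0<\delta\le\delta_0$,*
$$\mathcal V_T\le\frac{C H_\delta}{\sqrt T}\exp\Big\{\Big(\frac1\pi+\kappa\Big)\omega_\delta(T)\Big\}.$$
*A deterministic strategy achieves this bound on every sequence of losses.*

The proof has two steps.

### 3.1 Reduction to Fixed Points

By minimax duality, we may assume that the adversary announces a joint distribution for the losses and the comparator $\phi$. The learner can then play a fixed point of the conditional mean of $\phi$.

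**Lemma 3.** *Suppose a number $V$ has the following property. For every random $\phi\in\Phi$ on a finite filtered probability space, and every choice of $\mathcal G_{t-1}$-measurable fixed points $f_t\in\mathcal F$ of $\phi_{t-1}=\mathbb E_{t-1}\phi$,*
$$\mathbb E\sum_{t=1}^T|\phi_t(f_t)-f_t|\le V .$$
*Then some deterministic strategy has cumulative $\Phi$-regret at most $V$ on every sequence.*

### 3.2 Fixed Points of a Martingale

Let $A$ be a random compact operator on $\mathcal H$ with $\|A\|<1$. Let $B$ be a random Hilbert–Schmidt operator from $\mathbb R\oplus\mathcal H$ to $\mathcal H$. The maps $Z\mapsto A_tZ+B_t$ form a martingale of contractions. Define
$$Z_t=(I-A_t)^{-1}B_t,\qquad W_t=\Delta B_t+\Delta A_t\,Z_{t-1}.$$
Thus $Z_t$ is the fixed point at time $t$, and $W_t$ is the displacement of the old fixed point under the new map. The $W_t$ are martingale differences, but $Z_t$ is generally not a martingale.

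**Theorem 4.** *For every $\kappa>0$ there are $\delta_0,C>0$ such that the following holds on every finite filtered probability space. If $\|A\|\le\delta_0$, $\|B\|_2\le H$ and $\sum_{j\le T}s_j(A)/j\le w$ hold surely, then*
$$\mathbb E\sum_{t=1}^T\|W_t\|_2^2\le CH^2\exp\Big\{2\Big(\frac1\pi+\kappa\Big)w\Big\}.$$

**Discussion of Theorems 2 and 4.**

- The Triplex Inequality of [14] replaces the learner's infimum by a supremum in its complexity term. Its authors note that a particular response could be kept instead. Here that choice determines the rate. An arbitrary trajectory can use a new orthogonal direction in every round, while the fixed points $Z_t$ move slowly.
- Sampling a martingale at stopping times gives another martingale, so we can compare the sum in Theorem 4 across time scales. Roughly, refining $n$ steps to $Kn$ steps multiplies it by at most $1+\frac2\pi s_n(A)\log K$. Singular values of much smaller index contribute a summable error. The product over all scales produces $\sum_js_j/j$.
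- We allow operator-valued $B$ so that it can absorb the large singular values of $M$. This is why Theorem 2 needs no contraction assumption on $\phi$.
- As in [14], the strategy comes from a minimax argument. We make no claim about computational efficiency.

## 4 Techniques for Lower Bounds

The lower bounds of [14] use equalizers, which are adversaries against whom all strategies have the same expected regret. We equalize the regret against one hidden comparator, drawn together with the losses.

For an $n\times n$ matrix $N$ with $\|N\|\le1/2$, define
$$\lambda_t(N)=\mathbf 1^{\mathsf T}(I-N_{[t]})^{-1}e_t,\qquad\bar\lambda(N)=\frac1n\sum_{t=1}^n\lambda_t(N).$$

**Lemma 5.** *Let $\mathcal F$ be the unit ball and let $n\le\min\{T,\dim\mathcal H\}$. If $\mathcal M$ contains all operators with the same singular values as $N$, then*
$$T\mathcal V_T\ge\tfrac14\sqrt n\,\bar\lambda(N).$$

The choice $N=0$ gives the usual $\sqrt T$ bound. To do better, we gain a factor at every time scale. Fix an integer $K\ge2$ and define two $K\times K$ matrices by
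$$\Pi=\frac1K\mathbf 1\mathbf 1^{\mathsf T},\qquad \Lambda_{jk}=\frac1K\cot\frac{\pi(k-j)}K\quad(j\ne k),\qquad\Lambda_{kk}=0 .$$
The matrix $\Lambda$ is a periodic discrete Hilbert transform. Given numbers $\sigma_1,\dots,\sigma_m$, start from the $1\times1$ matrix $N^0=0$ and set
$$N^l=N^{l-1}\otimes\Pi+\sigma_l\,I\otimes\Lambda,\qquad l=1,\dots,m. \tag{1}$$
The superscript is an index. Each step replaces one round by $K$ consecutive rounds.

**Lemma 6.** *For every $\kappa\in(0,1/\pi)$ there are $K$ and $\delta_0\in(0,1/4]$ such that, whenever $\delta_0\ge\sigma_1\ge\dots\ge\sigma_m\ge0$:*

1. *$s_j(N^m)\le\sigma_l$ for all $1\le l\le m$ and $j\ge K^{l-1}$;*
2. *$\bar\lambda(N^m)\ge\exp\big\{(1/\pi-\kappa)\log K\,\sum_{l=1}^m\sigma_l\big\}$.*

The two lemmas give the converse of Theorem 2.

**Theorem 7.** *For every $\kappa\in(0,1/\pi)$ there are $\delta_0,c>0$ with the following property. If $\mathcal F$ is the unit ball, $\dim\mathcal H\ge T$, $\mathcal M$ is solid and $0<\delta\le\delta_0$, then*
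$$\mathcal V_T\ge\frac c{\sqrt T}\exp\Big\{\Big(\frac1\pi-\kappa\Big)\omega_\delta(T)\Big\}.$$
*The adversary is oblivious and uses linear losses.*

## 5 Examples and Comparison to Known Results

In this section $\mathcal F$ is the unit ball of an infinite-dimensional space, unless stated otherwise.

### 5.1 Sequential Complexity

After the losses are linearized, the quantity in [14, Section 5.1.4] is
$$\mathfrak R_T=\sup_{\mathbf f,\mathbf x}\ \mathbb E_\epsilon\sup_{\phi\in\Phi}\frac1T\sum_{t=1}^T\epsilon_t\langle\phi(\mathbf f_t),\mathbf x_t\rangle .$$
Here the $\epsilon_t$ are independent uniform signs, and $\mathbf f_t,\mathbf x_t$ are points of the unit ball that depend on $\epsilon_1,\dots,\epsilon_{t-1}$.

**Proposition 8.** *For solid $\mathcal M$,*
$$\sup_{M\in\mathcal M}\frac1T\sum_{j=1}^T\min\{s_j(M),1\}\ \le\ \mathfrak R_T\ \le\ \inf_{\delta>0}\Big\{\delta+H_\delta\sqrt{2/T}\Big\}.$$

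*Proof.* For the lower bound, take $\mathbf f_t=\mathbf x_t=e_t$, $b=0$, and the diagonal operator with entries $\epsilon_t\min\{s_t(M),1\}$.

For the upper bound, let $A$ have the singular vectors of $M$ and the singular values $\min\{s_j(M),\delta\}$. Put $B(\xi,f)=\xi b+(M-A)f$. Then
$$\phi(f)=Af+B(1,f),\qquad\|A\|\le\delta,\qquad\|B\|_2\le H_\delta. \tag{2}$$
The term $Af$ contributes at most $\delta$. The other term contributes at most
$$\frac{H_\delta}T\,\mathbb E\Big\|\sum_t\epsilon_t\,\mathbf x_t\otimes(1,\mathbf f_t)\Big\|_2\le H_\delta\sqrt{2/T}.\qquad\square$$

This gives the middle column of the table. Take $\delta=T^{-1/p}$ in the first row and $\delta=\sup_Ms_{\lceil\sqrt T\rceil}(M)$ in the others. The last column follows from Theorem 1. The function $\omega$ is bounded in the first two rows. In the last two it is asymptotic to $R\log\log T$ and to $(\log T)^{1-\alpha}/(1-\alpha)$, respectively.

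More generally, let $1\ge\theta_1\ge\theta_2\ge\cdots$ tend to zero arbitrarily slowly. The class defined by $s_j(M)\le\theta_j$ has $\mathfrak R_T\ge\theta_T$ and $\mathcal V_T=T^{-1/2+o(1)}$.

### 5.2 Unitarily Invariant Norms

Let $\|M\|_\diamond$ be a symmetric gauge function of the singular values, defined on infinite sequences as the limit over truncations. Normalize it to agree with $\|M\|$ on operators of rank one.

**Corollary 9.** *Let $R>0$ and let $\mathcal M$ consist of the compact operators with $\|M\|_\diamond\le R$.*

1. *$\mathcal V_T=O(T^{-1/2})$ if and only if $\sum_js_j(M)/j\le C\|M\|_\diamond$ for some $C$ and all compact $M$.*
2. *$\mathcal V_T=T^{-1/2+o(1)}$ if and only if $\|\cdot\|_\diamond$ is not equivalent to the spectral norm.*

*Proof.* Let $\varphi(k)$ be the norm of an orthogonal projection of rank $k$. Monotonicity of symmetric gauges shows that $\mathcal M$ is solid and that
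$$s_k(M)\varphi(k)\le\|M\|_\diamond\le\|M\|\sup_j\varphi(j).$$

If $\varphi$ is unbounded, the norm is not equivalent to the spectral norm and $\mathcal M$ is uniformly compact. Both claims then follow from Theorem 1.

If $\varphi$ is bounded, the two norms are equivalent and the inequality in part 1 fails. In this case $\mathcal M$ contains a fixed multiple of every finite-rank orthogonal projection, so $\omega_\delta(T)=\Omega(\log T)$. Theorem 7 gives $\mathcal V_T=\Omega(T^{-1/2+c'})$ for some $c'>0$. $\square$

We do not pursue the exact rate for the spectral norm here. For Schatten norms, the finite-time bounds also give the dependence on $p$.

**Corollary 10.** *There are absolute constants $c,C>0$ such that, for the unit ball of the Schatten $p$-norm with $2\le p<\infty$,*
$$c\,e^{cp}\le\sup_T\sqrt T\,\mathcal V_T\le e^{Cp}.$$

*Proof.* Fix $\kappa=1/(2\pi)$ and a $\delta$ allowed by both Theorems 2 and 7. With $q=p/(p-1)$, Hölder's inequality gives $\omega_\delta(T)\le(\sum_jj^{-q})^{1/q}\le p$. Also $H_\delta^2\le1+\delta^{2-p}$. This proves the upper bound.

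For the lower bound, the ball contains an operator with $\lfloor\delta^{-p}\rfloor$ singular values equal to $\delta$. Hence $\omega_\delta(T)\ge p\,\delta\log(1/\delta)$ for $T\ge\delta^{-p}$. $\square$

**Remark 1.** The upper bounds cover the purely linear maps of [14], by taking $b=0$. The lower bounds transfer to linear maps on the set $\{(1,f)/\sqrt2:|f|\le1\}$. On this set, $f\mapsto Mf+b$ is represented by the linear operator $\left(\begin{smallmatrix}1&0\\b&M\end{smallmatrix}\right)$, whose norm is at most $\|M\|_\diamond+\sqrt2$. Corollary 9 therefore holds for linear maps on this set whenever $R>\sqrt2$.

**Remark 2.** Theorem 2 holds on every loss sequence, so it applies to games in which each player's loss is convex and $1$-Lipschitz in that player's own action. If all players use the strategy, their empirical play is an approximate $\Phi$-correlated equilibrium in the sense of [15]. For Schatten and Matsaev balls the error is $O(T^{-1/2})$, independently of the dimension.

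### 5.3 Other Bounds for Linear and Swap Regret

Gordon, Greenwald and Marks [8] reduce $\Phi$-regret to external regret over $\Phi$ by playing fixed points. Lemma 3 is a Bayesian form of their idea. A worst-case guarantee for that external problem cannot be smaller than $\mathfrak R_T$. Our improvement uses the fact that the maps are evaluated only at fixed points.

Anagnostides et al. [1] give an efficient algorithm whose cumulative linear swap regret scales as $\sqrt T$ times the largest Frobenius norm of a deviation. They also show that $d\sqrt T$ is the worst-case order over convex bodies in $\mathbb R^d$. For all classes in our table, the Frobenius norm is unbounded as the dimension grows. Cai et al. [3] show that gradient descent attains the rate $T^{-1/2}$ against affine maps with symmetric linear part. The matrices in (1) are antisymmetric.

Dimension-free guarantees against arbitrary deviations follow from the reductions of Dagan et al. [4] and Peng and Rubinstein [13]. Best responding to the calibrated forecasts of Fishelson and Mohri [6] gives the rate $O(1/\log T)$, and Tang [16] shows that $\pi/\log T$ is the asymptotically optimal calibration error in a Euclidean ball of high dimension. To our knowledge, the best previous upper bound for the classes studied here was of order $\min\{\mathfrak R_T,1/\log T\}$.

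### 5.4 Origins of the Techniques

The norm $\sum_js_j/j$ is due to Matsaev [10]. Gohberg and Krein [7] established its role as the threshold for bounded triangular truncation and triangular factorization. Theorem 4 can be viewed as a quantitative martingale counterpart of that theory. Logarithmic losses for operator-valued martingale paraproducts were studied by Nazarov, Pisier, Treil and Volberg [12], following [11].

Stopping a process each time it moves a fixed distance is a standard device in variation inequalities such as Lépingle's [9]. The square-root factorization that produces our constant $1/\pi$ is classical [2], and it is also used in [16]. Lemma 5 is related to the hidden tests of [16], which are orthogonal to past outcomes and which Tang credits in part to Zou.

## Appendix

### Proof of Lemma 3

Let $-g_t$ be a subgradient of $x_t$ at $f_t$ with $|g_t|\le1$. By convexity,
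$$x_t(f_t)-x_t(\phi(f_t))\le\langle\phi(f_t)-f_t,g_t\rangle .$$
It suffices to control the sum of the right-hand sides for all sequences $g_1,\dots,g_T$ in the unit ball.

A deterministic strategy assigns a point of $\mathcal F$ to each history $(g_1,\dots,g_{t-1})$. Since $\mathcal F$ is weakly compact, the strategies form a convex set that is compact in the product of the weak topologies. For a finitely supported distribution $P$ of $(\phi,g_1,\dots,g_T)$, consider the payoff
$$\mathbb E_P\sum_{t=1}^T\langle\phi(f_t)-f_t,g_t\rangle .$$
It is affine in $P$, and it is affine and continuous in the strategy.

We use the following case of Fan's minimax theorem [5]. If a real function on a product of two convex sets is affine in each variable, and the first set is compact Hausdorff with the function continuous in that variable, then the minimum over the first variable commutes with the supremum over the second. It is therefore enough to find a strategy with payoff at most $V$ for each fixed $P$.

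Let $\mathcal G_t$ be generated by $g_1,\dots,g_t$. The map $\phi_{t-1}$ is a continuous affine self-map of $\mathcal F$. It has a fixed point, namely any weak cluster point of the Cesàro averages of an orbit. Play such a point as $f_t$. Since $f_t$ and $g_t$ are $\mathcal G_t$-measurable,
$$\mathbb E\langle\phi(f_t)-f_t,g_t\rangle=\mathbb E\langle\phi_t(f_t)-f_t,g_t\rangle\le\mathbb E|\phi_t(f_t)-f_t| .$$
Summing over $t$ completes the proof. $\square$

### Proof of Theorem 4

By homogeneity, assume $H=1$. For an integer $J\ge2$, put
$$L=16J,\qquad K=4L,\qquad\gamma=2+\frac{\log K}\pi,\qquad a=2\gamma+3 .$$
Choose $J$ so large that $a/\log J\le2/\pi+2\kappa$, and let $\delta_0=\min\{2/a^2,\ 1/(2K\sqrt\gamma)\}$. Then $\delta_0\le1/2$, $a\delta_0\le\log2$, and
$$e^{-ax}\le1-ax+\tfrac12a^2x^2\le1-2(\gamma+1)x\qquad(0\le x\le\delta_0). \tag{3}$$

For $s\le t$, define
$$W_{s,t}=(B_t-B_s)+(A_t-A_s)Z_s=(I-A_t)(Z_t-Z_s),$$
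so that $W_t=W_{t-1,t}$. We have $\|Z_t\|_2\le2$, $\|W_t\|_2\le4$, and
$$\|Z_t-Z_s\|_2\le2\|W_{s,t}\|_2,\qquad\|\Delta Z_t-W_t\|_2\le2\delta_0\|W_t\|_2 . \tag{4}$$

**Step 1: a weighted sum.** The singular values of $A$ are random, and different outcomes may concentrate $\sum_js_j/j$ on different ranges of $j$. We account for this with predictable weights. Let
$$X^l=s_{J^l}(A),\qquad S^l=a(X^1+\dots+X^l)\in[0,\,l\log2],$$
and write $X^l_t$ and $S^l_t$ for their conditional expectations.

A *system* consists of a finite probability space with a filtration $(\mathcal G_t)_{t\ge0}$, random operators $A,B$ as above with $\|A\|\le\delta_0$ and $\|B\|_2\le1$, and a finite stopping time $\tau$. Define
$$Q_l=\sup\Big\{\mathbb E\sum_{t=1}^\tau e^{-S^l_{t-1}}\|W_t\|_2^2\ :\ \text{systems with }\mathbb E\tau\le L^l\Big\}.$$
Then $0<Q_l\le16L^l$. Every system with $\mathbb E\tau\le L^l$ satisfies
$$\mathbb E\sum_{t\le\tau}\|W_t\|_2^2\le2^lQ_l. \tag{5}$$

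Steps 2 to 5 show that there are $l_0$ and $C_1$, depending only on $J$, such that
$$(1-C_12^{-l})\,Q_l\le Q_{l-1}\qquad(l\ge l_0). \tag{6}$$

**Step 2: passing to a coarser scale.** Fix a system with $\mathbb E\tau\le L^l$, and put $\rho^2=16\cdot2^lQ_lL^{1-l}$. Let $\nu_0=0$. If $\nu_i<\tau$, let $\nu_{i+1}$ be the first $t>\nu_i$ at which one of the following holds:
$$t=\tau,\qquad t=\nu_i+K,\qquad\|Z_t-Z_{\nu_i}\|_2>\rho,\qquad|S^l_t-S^l_{\nu_i}|>2^{-l}.$$
If $\nu_i=\tau$, let $\nu_{i+1}=\tau$.

The number of blocks $\tau'=\min\{i:\nu_i=\tau\}$ is a stopping time for $(\mathcal G_{\nu_i})_i$. This filtration, together with $A$, $B$ and $\tau'$, forms another system, whose displacements are $W_{\nu_{i-1},\nu_i}$. Since $\tau'\le\tau$, inequality (5) applies to it too.

We count the blocks ended by each of the four rules. For the third rule we use (4) and (5), and for the fourth we use orthogonality of the increments of $S^l_t$. This gives
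$$\mathbb E\tau'\le1+\frac{L^l}K+\frac{4\cdot2^lQ_l}{\rho^2}+l^24^l=\frac{L^{l-1}}2+1+l^24^l .$$
Because $L\ge32$, the right-hand side is at most $L^{l-1}$ for large $l$. For such $l$,
$$\mathbb E\sum_{i=1}^{\tau'}e^{-S^{l-1}_{\nu_{i-1}}}\|W_{\nu_{i-1},\nu_i}\|_2^2\le Q_{l-1}. \tag{7}$$

**Step 3: one block.** Fix $i$ and write $(\mu,\nu]=(\nu_{i-1},\nu_i]$. In Steps 3 and 4, sums over $t$ run over this block. The event that $t$ belongs to the block is $\mathcal G_{t-1}$-measurable. Put
$$D=\sum_t\|W_t\|_2^2,\qquad U_t=Z_{t-1}-Z_\mu .$$
By the stopping rule, $\|U_t\|_2\le\rho$ throughout the block.

We have $W_t=(W_{\mu,t}-W_{\mu,t-1})+\Delta A_tU_t$, and the terms in parentheses are martingale differences with sum $W_{\mu,\nu}$. The inequality $\|y\|_2^2\le\|y-z\|_2^2+2\langle y,z\rangle$ gives
$$\mathbb E_\mu D\le\mathbb E_\mu\|W_{\mu,\nu}\|_2^2+2\,\mathbb E_\mu\sum_t\langle W_t,\Delta A_tU_t\rangle . \tag{8}$$

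Split $A=A'+A''$, where $A'$ consists of the first $J^l$ terms of a singular value decomposition. Then $\|A'\|_2^2\le J^l$ and $\|A''\|\le X^l$. For the first part,
$$\langle W_t,\Delta A'_tU_t\rangle\le\rho\,\|W_t\|_2\|\Delta A'_t\|_2 . \tag{9}$$
For the second part, note that $A''_{t-1}U_t$ is $\mathcal G_{t-1}$-measurable and $\mathbb E_{t-1}W_t=0$, while $W_t$ and $U_t$ are $\mathcal G_t$-measurable. Hence
$$\mathbb E_\mu\sum_t\langle W_t,\Delta A''_tU_t\rangle=\mathbb E_\mu\sum_t\langle W_t,A''_tU_t\rangle=\mathbb E_\mu\sum_t\langle W_t,A''U_t\rangle . \tag{10}$$

**Step 4: the constant $1/\pi$.** Let $\beta_k=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-z)^{-1/2}$. Squaring the series shows that $\sum_{k=0}^n\beta_k\beta_{n-k}=1$ for all $n\ge0$. The standard estimate $\beta_k^2\le1/(\pi k)$ gives $\sum_{k<K}\beta_k^2\le\gamma$.

For $\mu<k\le\mu+K$, define
$$P_k=\sum_{\mu<s\le\min\{k,\nu\}}\beta_{k-s}\Delta Z_s,\qquad R_k=\sum_{k<t\le\nu}\beta_{t-1-k}W_t .$$
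Since $U_t=\sum_{\mu<s<t}\Delta Z_s$, the convolution identity gives
$$\sum_t\langle W_t,A''U_t\rangle=\sum_{\mu<k<\nu}\langle R_k,A''P_k\rangle\le X^l\,\Gamma, \tag{11}$$
where
$$\Gamma=\Big(\sum_{\mu<k<\nu}\|P_k\|_2^2\Big)^{1/2}\Big(\sum_{\mu<k<\nu}\|R_k\|_2^2\Big)^{1/2}.$$

We need two bounds on $\Gamma$. Both use the fact that convolution with $(\beta_0,\dots,\beta_{K-1})$ has $\ell_2$ operator norm at most $K$.

For the first bound, extend both sums to all $k\in(\mu,\mu+K]$. Orthogonality of the stopped martingale differences $W_t$ gives
$$\mathbb E_\mu\sum_k\|R_k\|_2^2\le\gamma\,\mathbb E_\mu D .$$
The same bound holds for $P_k$ if each $\Delta Z_s$ is replaced by $W_s$. By (4) and the triangle inequality,
$$\Big(\mathbb E_\mu\sum_k\|P_k\|_2^2\Big)^{1/2}\le(\sqrt\gamma+2\delta_0K)(\mathbb E_\mu D)^{1/2}.$$
Cauchy–Schwarz and the choice of $\delta_0$ now give
$$\mathbb E_\mu\Gamma\le(\gamma+1)\,\mathbb E_\mu D .$$

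For the second bound, note that $\Gamma$ involves $\Delta Z_s$ only for $\mu<s<\nu$. These increments have norm at most $2\rho$, so
$$\Gamma\le(2K^{3/2}\rho)(K\sqrt D)\le2K^3\rho\sqrt D .$$

Since $\Gamma$ is $\mathcal G_\nu$-measurable and $X^l_\nu\le X^l_\mu+|X^l_\nu-X^l_\mu|$, the two bounds yield
$$\mathbb E_\mu[X^l\Gamma]=\mathbb E_\mu[X^l_\nu\Gamma]\le(\gamma+1)X^l_\mu\,\mathbb E_\mu D+2K^3\rho\,\mathbb E_\mu\big[|X^l_\nu-X^l_\mu|\sqrt D\big]. \tag{12}$$

**Step 5: summing over blocks.** Combine (8)–(12), move the term containing $X^l_\mu\mathbb E_\mu D$ to the left, and apply (3). The result is
$$e^{-aX^l_\mu}\,\mathbb E_\mu D\le\mathbb E_\mu\|W_{\mu,\nu}\|_2^2+\mathbb E_\mu\,\mathrm{err}_i, \tag{13}$$
where
$$\mathrm{err}_i=2\rho\sum_{\mu<t\le\nu}\|W_t\|_2\|\Delta A'_t\|_2+4K^3\rho\,|X^l_\nu-X^l_\mu|\sqrt D .$$

By orthogonality, $\mathbb E\sum_{t\le\tau}\|\Delta A'_t\|_2^2\le J^l$ and $\mathbb E\sum_i(X^l_{\nu_i}-X^l_{\nu_{i-1}})^2\le1$. Cauchy–Schwarz and (5) therefore give
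$$\mathbb E\sum_i\mathrm{err}_i\le\rho\sqrt{2^lQ_l}\,(2J^{l/2}+4K^3).$$
Since $L=16J$, we have $\rho\sqrt{2^lQ_l}=4\sqrt L\,2^{-l}J^{-l/2}Q_l$. The total error is thus at most $C_22^{-l}Q_l$, with $C_2$ depending only on $J$.

Multiply (13) by $e^{-S^{l-1}_\mu}\le1$, which turns the weight on the left into $e^{-S^l_\mu}$. For $t$ in the block, the stopping rule gives $S^l_\mu\le S^l_{t-1}+2^{-l}$. Taking expectations, summing over blocks and using (7), we obtain
$$e^{-2^{-l}}\,\mathbb E\sum_{t\le\tau}e^{-S^l_{t-1}}\|W_t\|_2^2\le Q_{l-1}+C_22^{-l}Q_l .$$
Taking the supremum over systems proves (6) with $C_1=C_2+1$.

**Step 6: conclusion.** Increase $l_0$ so that $C_12^{-l_0}\le1/2$. The product $\prod_{l\ge l_0}(1-C_12^{-l})$ is positive, and $Q_l\le16L^{l_0}$ for $l\le l_0$. By (6), $\sup_lQ_l\le C_3$ for a constant depending only on $J$.

Let $l\ge1$ be the least integer with $L^l\ge T$. For each $i\ge1$,
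$$X^i\log J\le\sum_{J^{i-1}\le j<J^i}\frac{s_j(A)}j .$$
Since $J^{l-1}\le T$, it follows that $S^l\le a\delta_0+aw/\log J$. Using the system with $\tau=T$, we conclude that
$$\mathbb E\sum_{t\le T}\|W_t\|_2^2\le2C_3\,e^{aw/\log J}\le2C_3\,e^{2(1/\pi+\kappa)w}.\qquad\square$$

### Proof of Theorem 2

Let $\phi$ and $f_t$ be as in Lemma 3. Decompose each realization of $\phi$ as in (2), so that $\phi_t(f)=A_tf+B_t(1,f)$. The fixed-point equation $f_t=\phi_{t-1}(f_t)$ implies $f_t=Z_{t-1}(1,f_t)$. Therefore
$$\phi_t(f_t)-f_t=\Delta B_t(1,f_t)+\Delta A_tf_t=W_t(1,f_t),$$
and this vector has norm at most $\sqrt2\,\|W_t\|_2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t\le T}|\phi_t(f_t)-f_t|\le\Big(2T\,\mathbb E\sum_{t\le T}\|W_t\|_2^2\Big)^{1/2}.$$
Apply Theorem 4 with $H=H_\delta$ and $w=\omega_\delta(T)$, and then apply Lemma 3. $\square$

### Proof of Lemma 5

Identify $\mathbb R^n$ with a subspace of $\mathcal H$, and extend matrices by zero on its complement. Let $y_t\in\mathbb R^n$ be the vector $(I-N_{[t]})^{-1}e_t$, padded with zeros. Then $|y_t|\le2$, and the first $t-1$ coordinates of $(I-N)y_t$ vanish.

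Draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and let $E=\mathrm{diag}(\epsilon_1,\dots,\epsilon_n)$. The adversary plays $x_t(f)=-\frac12\langle f,Ey_t\rangle$ for $t\le n$, and the zero loss afterwards. Consider the comparator
$$\phi(f)=EN^{\mathsf T}Ef+\frac{E\mathbf 1}{2\sqrt n}.$$
It maps the unit ball into itself, and its linear part has the singular values of $N$. Hence $\phi\in\Phi$. For $t\le n$,
$$x_t(f_t)-x_t(\phi(f_t))=\frac{\lambda_t(N)}{4\sqrt n}-\frac12\langle f_t,E(I-N)y_t\rangle .$$

The losses before round $t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$, so $f_t$ is independent of $\epsilon_t,\dots,\epsilon_n$. The vector $E(I-N)y_t$ is a linear function of these later signs. The inner product therefore has mean zero for every strategy of the learner. Summing over $t$ gives the claim. $\square$

### Proof of Lemma 6

**The matrix $\Lambda$.** It is antisymmetric and circulant, and $\Lambda\mathbf 1=0$. For $1\le r<K$ we have the classical identity
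$$\sum_{d=1}^{K-1}\cot\frac{\pi d}K\,\sin\frac{2\pi rd}K=K-2r .$$
It follows by induction on $r$ from $\cot x\,[\sin(2r+2)x-\sin2rx]=\cos(2r+2)x+\cos2rx$. Thus the remaining eigenvalues of $\Lambda$ have modulus $|1-2r/K|$, and $\|\Lambda\|\le1$.

Put $h_k=\sum_{j\le k}\Lambda_{jk}$ and $h=\frac1K\sum_kh_k$. Pairing the differences $d$ and $K-d$, and using $\cot x=1/x+O(1)$ on $(0,\pi/2]$, we get
$$h=\frac1{K^2}\sum_{1\le d<K/2}(K-2d)\cot\frac{\pi d}K=\frac{\log K}\pi+O(1).$$
Fix $K$ so large that $h-1\ge(1/\pi-\kappa)\log K$.

**Singular values.** We have $\Lambda\Pi=\Pi\Lambda=0$. Hence $N^l$ is the orthogonal direct sum of a copy of $N^{l-1}$ and an operator of norm at most $\sigma_l$ on a space of dimension $K^l-K^{l-1}$. At most $K^{l-1}-1$ singular values of $N^m$ can therefore exceed $\sigma_l$. This proves part 1.

Each $N^l$ is antisymmetric. Let $r_l$ be its largest column norm. The two summands in (1) have orthogonal ranges, so $r_l^2\le r_{l-1}^2/K+\sigma_l^2$. Since $r_0=0$,
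$$r_l^2\le2\delta_0^2,\qquad\sum_lr_l^2\le2\sum_l\sigma_l^2 . \tag{14}$$

**An exact recursion.** Fix $l$, write $N=N^{l-1}$, and fix an index $i\le K^{l-1}$. Let $u$ consist of the first $i-1$ entries of column $i$ of $N$. The corresponding entries of row $i$ are $-u^{\mathsf T}$, and $N_{ii}=0$. Put
$$v=(I-N_{[i-1]})^{-1}u,\qquad\chi=u^{\mathsf T}v,$$
so that $|\chi|\le2r_{l-1}^2$. For $i=1$ these vectors are empty and $\chi=0$. Direct multiplication gives $(I-N_{[i]})(v,1)=(1+\chi)e_i$, and so
$$\lambda_i(N^{l-1})=\frac{1+\mathbf 1^{\mathsf T}v}{1+\chi}.$$

Now let $t=(i-1)K+k$ with $1\le k\le K$, and define
$$G=(\sigma_l\Lambda-\chi\Pi)_{[k]},\qquad\eta=(I-G)^{-1}e_k,\qquad\theta=\mathbf 1^{\mathsf T}\eta .$$
The inverse exists because $\|G\|\le\delta_0+4\delta_0^2\le1/2$. Consider the vector
$$y=\Big(\frac\theta K\,v\otimes\mathbf 1,\ \eta\Big)\in\mathbb R^t .$$
On the first $i-1$ blocks, $(I-N^l_{[t]})y$ equals
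$$\frac\theta K\big((I-N_{[i-1]})v-u\big)\otimes\mathbf 1=0 .$$
On the last $k$ coordinates it equals
$$\eta-\sigma_l\Lambda_{[k]}\eta+\frac{\chi\theta}K\mathbf 1=(I-G)\eta=e_k .$$
Thus $y=(I-N^l_{[t]})^{-1}e_t$. Summing its coordinates gives
$$\lambda_t(N^l)=\theta\,(1+\mathbf 1^{\mathsf T}v)=(1+\chi)\,\theta\,\lambda_i(N^{l-1}). \tag{15}$$

**Growth.** The Neumann series gives
$$\Big|\theta-1-\sigma_lh_k+\frac{\chi k}K\Big|\le2\sqrt K\,\|G\|^2 .$$
Consequently $(1+\chi)\theta=1+\sigma_lh_k+O_K(\sigma_l^2+r_{l-1}^2)$. If $\delta_0$ is small enough in terms of $K$, this factor lies in $[1/2,3/2]$, and
$$\log\big((1+\chi)\theta\big)\ge\sigma_lh_k-c_K(\sigma_l^2+r_{l-1}^2)$$
for a constant $c_K$ depending only on $K$.

Since $\lambda_1(N^0)=1$, all the numbers $\lambda_t(N^l)$ are positive. Take logarithms in (15), average over $i$ and $k$, and sum over $l$. By Jensen's inequality and (14),
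$$\log\bar\lambda(N^m)\ge\frac1{K^m}\sum_t\log\lambda_t(N^m)\ge h\sum_l\sigma_l-3c_K\sum_l\sigma_l^2 .$$
If in addition $3c_K\delta_0\le1$, the right-hand side is at least $(h-1)\sum_l\sigma_l$. This proves part 2. $\square$

### Proof of Theorem 7

Take $K$ and $\delta_0$ from Lemma 6, and choose $m\ge0$ with $K^m\le T<K^{m+1}$. Fix $M\in\mathcal M$ and set $\sigma_l=\min\{s_{K^l}(M),\delta\}$.

For $K^{l-1}\le j\le K^l$, Lemma 6 gives $s_j(N^m)\le\sigma_l\le s_j(M)$. It also gives $\|N^m\|\le1/4$. Since $\mathcal M$ is solid, Lemma 5 applies with $n=K^m>T/K$, and
$$\sqrt T\,\mathcal V_T\ge\frac1{4\sqrt K}\exp\Big\{\Big(\frac1\pi-\kappa\Big)\log K\sum_{l=1}^m\sigma_l\Big\}.$$

Grouping the indices into $[1,K]$ and the intervals $(K^l,K^{l+1}]$ shows that
$$\sum_{j\le T}\frac{\min\{s_j(M),\delta\}}j\le1+\log K+\log K\sum_{l=1}^m\sigma_l .$$
Combine the last two displays and take the supremum over $M$. $\square$

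### Proof of Theorem 1

Fix $\kappa\in(0,1/\pi)$ and a $\delta$ allowed by both Theorems 2 and 7. By uniform compactness, there is a $k$ such that $s_j(M)\le\delta$ for all $j>k$ and all $M\in\mathcal M$. Hence $H_\delta<\infty$, and
$$0\le\omega(T)-\omega_\delta(T)\le k\sup_{M\in\mathcal M}s_1(M).$$
Theorems 2 and 7 therefore give a constant $C_{\kappa,\mathcal M}$ such that, for all $T$,
$$\Big|\log\big(\sqrt T\,\mathcal V_T\big)-\frac{\omega(T)}\pi\Big|\le\kappa\,\omega(T)+C_{\kappa,\mathcal M}.$$

If $\omega$ is bounded, this is the first claim. Otherwise $\omega(T)\to\infty$, and we obtain the second claim by dividing by $\omega(T)$ and letting $T\to\infty$ and then $\kappa\to0$. The upper bounds use only Theorem 2, which holds for every $\mathcal F$ and does not require solidity. $\square$
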